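\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ev}{ev}

\title{Light cones with interior points in Lorentzian problems defined by an antinorm}
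\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A closed convex salient cone in a Lie algebra and an antinorm on it define a left-invariant (sub-)Lorentzian problem. We study its light cone, the set of endpoints of abnormal extremal trajectories. This set has measure zero if the group has dimension at most three, if the cone is polyhedral and the group is nilpotent of step at most two, or if the dual cone has $C^{1,1}$ boundary. All three bounds are sharp. Light-like extremal trajectories fill an open set for a smooth strictly convex cone on the four-dimensional Engel group, for a polyhedral cone on a group of step three, and for a cone whose dual has $C^{1,\theta}$ boundary for every $\theta<1$. On a five-dimensional group we construct strictly convex cones of any given finite smoothness for which an open set is filled by locally longest light-like curves. The cones in these examples have nonempty interior and are not quadratic.
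\end{abstract}

\section{\label{sec-intro}Introduction}

Left-invariant Lorentzian and sub-Lorentzian problems are usually posed for a quadratic cone, as in the papers of M.~Grochowski~\cite{Gr} and of Yu.\,L.~Sachkov and E.\,F.~Sachkova~\cite{SS} on the Heisenberg group. A.\,V.~Podobryaev~\cite{P} allowed an arbitrary closed convex salient cone with a continuous antinorm and showed that much of the classical picture survives. When the dual function of the antinorm is again an antinorm, a normal extremal trajectory does not change its causal type~\cite[Th.~1]{P}. When the cone has nonempty interior, the abnormal extremal trajectories are light-like~\cite[Cor.~2]{P}, so they play the role of light rays. For groups of dimension two and three, explicit formulas for extremals were later found by E.\,A.~Ladeishchikov, L.\,V.~Lokutsievskiy and N.\,V.~Prilepin~\cite{LLP}.

In the classical picture the light rays issuing from a point sweep out a hypersurface with singularities, the light cone. It has measure zero, so for almost every boundary condition the abnormal case of the maximum principle has no solutions. Can this statement be added to the results of~\cite{P}? For a general cone the Hamiltonian system derived there is not Lipschitz. Its solutions may branch, and a count of initial covectors does not settle the question.

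We prove that the answer is positive in three cases (Theorem~\ref{th-null}): for all cones on groups of dimension at most three, for polyhedral cones on nilpotent groups of step at most two, and for cones whose dual has $C^{1,1}$ boundary. The last case is the classical argument. Our main results show that none of the three bounds can be improved, even for cones with nonempty interior.
\begin{itemize}
\item On the four-dimensional Engel group the light cone has interior points for some strictly convex cone with $C^\infty$ boundary, and also for some cone whose dual has $C^{1,\theta}$ boundary for all $\theta<1$ (Theorem~\ref{th-engel}).
\item On a five-dimensional nilpotent group, for each finite $k$ there is a strictly convex cone with $C^k$ boundary such that \emph{locally longest} light-like curves issuing from the identity fill an open set (Theorem~\ref{th-geod}).
\item On a nilpotent group of step three the light cone has interior points for some polyhedral cone (Theorem~\ref{th-poly}). Here the control system is given by finitely many polynomial vector fields.
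\end{itemize}
The $C^\infty$ and $C^k$ examples concern normal extremals as well. These cones carry antinorms that satisfy the assumptions of~\cite[Th.~1]{P} and for which each point of an open set is reached by time-like extremal trajectories of all sufficiently small positive lengths.

The closest earlier results belong to sub-Riemannian geometry, where the analogous question is the Sard conjecture. It holds for Carnot groups of step two, see~\cite{LMOPV}. A.~Lerario, L.~Rizzi and D.~Tiberio~\cite{LRT} disproved it for a smooth distribution on $\R^4$, and B.~Wang and I.~Zelenko~\cite{WZ} gave an equiregular counterexample in dimension nine. Those structures are neither left-invariant nor analytic. Our structures are left-invariant, one of them is polynomial, and the distribution spanned by the cone is the whole tangent bundle, so it has no abnormal curves. We know of no earlier example of a left-invariant cone with nonempty interior whose light cone has positive measure.

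Several ideas are borrowed. Theorem~\ref{th-engel} uses infinitely many small loops whose contributions fill an interval, as in~\cite{LRT,WZ}; this device goes back to I.~Kupka~\cite{K}. Such loops destroy local optimality. In Theorem~\ref{th-geod} we instead add finitely many Cantor sets of critical values, as E.\,L.~Grinberg~\cite{Gb} did for functions of two variables. In both theorems a mechanical system is turned into a cone by a left-invariant version of the lift of L.\,P.~Eisenhart~\cite{E}. The extremals in Theorem~\ref{th-poly} chatter. For shortest paths of left-invariant polyhedral Finsler structures, chattering was found by L.\,V.~Lokutsievskiy and M.\,I.~Zelikin~\cite{LZ}.

Section~\ref{sec-problem} contains the definitions, and Section~\ref{sec-null} the positive results. The examples in dimensions four and five are constructed in Section~\ref{sec-open} and the polyhedral example in Section~\ref{sec-poly}. Section~\ref{sec-cor} gives corollaries and a non-polyhedral example of step two.

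\section{\label{sec-problem}Problem statement}

We use the setting of~\cite{P}. Let $G$ be a connected Lie group with Lie algebra $\g$. Throughout, $\Cone\subset\g$ is a nonzero closed convex cone that is \emph{salient}, i.e., contains no line. Its dual cone is $\Cone^\vee=\{h\in\g^*\mid h|_\Cone\le0\}$. We call $\Cone$ \emph{solid} if it has nonempty interior; this is the Lorentzian case.

\begin{definition}
A continuous \emph{antinorm} on $\Cone$ is a continuous concave positively homogeneous function $\alpha:\Cone\to\R$ that is positive on the relative interior of $\Cone$ and zero on the relative boundary. Its \emph{dual function} is $\alpha^\vee(h)=-\sup\{\langle h,v\rangle\mid\alpha(v)=1\}$, $h\in\Cone^\vee$.
\end{definition}

By~\cite[Lemma~2]{P}, the function $\alpha^\vee$ is an antinorm if and only if it vanishes on $\partial\Cone^\vee$.

A curve $g:[0,T]\to G$ is \emph{admissible} if $\dot g=L_{g*}u$ for a control $u\in L^\infty([0,T],\Cone\setminus0)$. Its \emph{length} is $\int_0^T\alpha(u)\,dt$. The problem is to maximize the length among admissible curves with given ends, the time $T$ being free. The curve is \emph{time-like} if $\alpha(u)>0$ almost everywhere and \emph{light-like} if $\alpha(u)=0$ almost everywhere.

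\begin{definition}
An admissible curve with $g(0)=\id$ is an \emph{extremal trajectory} if there are $\nu\in\{0,1\}$ and a Lipschitz curve $h:[0,T]\to\g^*$, with $(h,\nu)\ne0$, such that for almost all $t$
\begin{gather}
\langle\dot h(t),Z\rangle=\langle h(t),[u(t),Z]\rangle\qquad\text{for all }Z\in\g,\label{eq-conj}\\
\langle h(t),v\rangle+\nu\alpha(v)\le\langle h(t),u(t)\rangle+\nu\alpha(u(t))=0\qquad\text{for all }v\in\Cone.\label{eq-max}
\end{gather}
It is \emph{normal} if $\nu=1$ and \emph{abnormal} if $\nu=0$. The \emph{light cone} $\Lambda(\Cone)\subset G$ is the set of endpoints $g(T)$ of abnormal extremal trajectories.
\end{definition}

Equation~\eqref{eq-conj} is equivalent to $h(t)=h(0)\circ\Ad_{g(t)}$. The set $\Lambda(\Cone)$ does not depend on the antinorm. For $\nu=0$, condition~\eqref{eq-max} gives $h(t)\in\partial\Cone^\vee\setminus0$ and $u(t)\in\partial\Cone$. So for a solid cone the abnormal trajectories are light-like.

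\begin{definition}
An admissible curve is \emph{locally longest} if every instant has a neighbourhood $[t',t'']$ in $[0,T]$ on which the curve is longest among all admissible curves from $g(t')$ to $g(t'')$.
\end{definition}

This is the notion of geodesic used for general Lorentz--Finsler spaces by E.~Minguzzi~\cite{M}.

\begin{definition}
A pair $(\Cone,\alpha)$ is a \emph{strictly convex structure of class $C^k$} if the cone $\Cone$ is solid, $\partial\Cone\setminus0$ is a $C^k$ hypersurface, $\partial\Cone$ contains no two-dimensional convex cone, $\alpha^2$ is of class $C^k$ on $\Cone\setminus0$, and $\alpha^\vee$ is an antinorm.
\end{definition}

The curvature of a section of such a cone may vanish at some points.

\section{\label{sec-null}Light cones of measure zero}

\begin{theorem}\label{th-null}
The set $\Lambda(\Cone)$ has measure zero in each of the following cases\emph{:}
\begin{enumerate}
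\item[\emph{(a)}] $\dim G\le3$\emph{;}
\item[\emph{(b)}] $G$ is nilpotent of step at most two and $\Cone$ is polyhedral\emph{;}
\item[\emph{(c)}] $\partial\Cone^\vee\setminus0$ is a hypersurface of class $C^{1,1}$.
\end{enumerate}
\end{theorem}

For case (b) we need a lemma.

\begin{lemma}\label{lem-two}
In case \emph{(b)}, the domain of an abnormal extremal splits into finitely many intervals with the following property. For each interval there is a subspace $V$, spanned by some of the generators of $\Cone$, such that $u(t)\in V$ and $h(t)|_V=0$ on this interval.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_N$ generate $\Cone$. Write $u=\sum u_jX_j$ with bounded measurable $u_j\ge0$ and put $h_j=\langle h,X_j\rangle$. Then $h_j\le0$ and $u_jh_j=0$. The subspace $[\g,\g]$ is central, so the skew-symmetric form $\omega(Z,Z')=\langle h(t),[Z,Z']\rangle$ does not depend on $t$.

Fix $t_0<T$. Choose $J=[t_0,t_1]$ so short that every $h_j$ with $h_j(t_0)<0$ stays negative on $J$. Let $I$ be the set of $j$ with $\int_Ju_j\,dt>0$, and put $x(t)=\int_{t_0}^tu$. For $j\in I$ we have $h_j(t_0)=0$, hence $\omega(x(t),X_j)=h_j(t)\le0$ by~\eqref{eq-conj}. Every $x(s)$, $s\in J$, is a nonnegative combination of the $X_j$ with $j\in I$. Thus $\omega(x(t),x(s))\le0$ for all $s,t\in J$, and skew-symmetry turns this into an equality. For $s=t_1$ it reads
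$$
\sum_{j\in I}h_j(t)\int_Ju_j=0.
$$
Therefore $h_j=0$ on $J$ for all $j\in I$, and $V=\sspan\{X_j\mid j\in I\}$ is suitable for $J$. The same argument works to the left of any $t_0>0$. The required property passes to subintervals, so compactness of $[0,T]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-null}}]
(a) Suppose first that $\mathfrak k=\Ker h(0)$ is a subalgebra. This is always so if $\dim G\le2$. Since $\Ad_{g(t)}u(t)\in\mathfrak k$, the trajectory stays in the connected Lie subgroup with Lie algebra $\mathfrak k$. Hence $u(t)\in\Cone\cap\mathfrak k$. If this face is a ray, then $g(T)$ belongs to the null set $\exp(\partial\Cone)$. Otherwise $\dim G=3$ and the face spans $\mathfrak k$. There are at most countably many such faces, because a compact convex set in the plane has at most countably many maximal boundary segments. The corresponding subgroups form a null set.

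Now let $\dim G=3$ and suppose that $\Ker h(0)$ is not a subalgebra. Then neither is $\Ker h(t)=\Ad_{g(t)}^{-1}\Ker h(0)$. The cone $\Cone^\vee$ is solid and differs from $\g^*$. In suitable linear coordinates it is therefore the epigraph of a convex positively homogeneous function $f:\R^2\to\R$. Hence
$$
h(t)=\rho(t)\gamma(s(t)),\qquad \gamma(s)=(\cos s,\sin s,f(\cos s,\sin s)),
$$
with Lipschitz functions $\rho>0$ and $s$. The function $s$ takes values in one component $\Omega$ of the open set of those $s\in\R$ for which the form $\langle\gamma(s),[\,\cdot\,,\,\cdot\,]\rangle$ is nondegenerate on the plane $\Ker\gamma(s)$. For $s\in\Omega$ define $U(s)\in\Ker\gamma(s)$ by
$$
\langle\gamma(s),[U(s),Z]\rangle=\langle\gamma'(s),Z\rangle\qquad\text{for all }Z\in\Ker\gamma(s),
$$
and put $U(s)=0$ where $\gamma'(s)$ does not exist. The function $U$ is locally bounded and does not depend on the extremal. Fix a locally Lipschitz solution $\Phi:\Omega\to G$ of $\Phi'=L_{\Phi*}U$.

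The chain rule holds almost everywhere for $\gamma\circ s$ and $\Phi\circ s$, since $\dot s=0$ almost everywhere on the preimage of a null set. Restricting~\eqref{eq-conj} to $Z\in\Ker h(t)$ and using $u(t)\in\Ker h(t)$, we get $u=\dot s\,U(s)$. So $g(T)=\Phi(s(0))^{-1}\Phi(s(T))$. These points lie in a locally Lipschitz image of $\Omega\times\Omega$, which is a null set. There are at most countably many components $\Omega$.
\medskip

(b) Take an interval $[t',t'']$ and the subspace $V$ from Lemma~\ref{lem-two}. Differentiating $h|_V=0$, we see that $u(t)$ lies in $V_0=\{Z\in V\mid\omega(Z,V)=0\}$. So $g(t')^{-1}g(t'')$ belongs to the connected subgroup whose Lie algebra is generated by $V_0$. By the Rashevskii--Chow theorem it is a finite product of exponentials of elements of $V_0$. Replace the arc over $[t',t'']$ by the corresponding broken line. Along this line the covector $h(0)\circ\Ad_g$ still annihilates $V$, because $\omega(V_0,V)=0$.

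After doing this on all the intervals we have $g(T)=\mathcal E(Z_1,\dots,Z_n)$, where
$$
\mathcal E:V_1\times\dots\times V_n\to G,\qquad\mathcal E(Z_1,\dots,Z_n)=\exp Z_1\cdots\exp Z_n,
$$
and each $V_i$ is spanned by generators of $\Cone$. The derivative of $\mathcal E$ with respect to $Z_i$ in a direction $Z\in V_i$, right-translated to the identity, equals
$$
\int_0^1\Ad_{\exp Z_1\cdots\exp Z_{i-1}\exp(sZ_i)}Z\,ds.
$$
The nonzero covector $h(0)$ annihilates it. So $g(T)$ is a critical value of one of countably many smooth maps between finite-dimensional manifolds, and Sard's theorem applies.
\medskip

(c) By~\eqref{eq-max}, the vector $u(t)$ is an outer normal to $\Cone^\vee$ at $h(t)$. Fix a Euclidean norm. After a change of parameter $u=\mathbf n(h)$, where $\mathbf n$ is the unit outer normal. The map $\mathbf n$ extends to a locally Lipschitz map on $\g^*\setminus0$ that is homogeneous of degree zero. So $(g,h)$ solves a locally Lipschitz differential equation, and $g(T)$ is a locally Lipschitz function of $h(0)/|h(0)|$ and $T$. These data range over a manifold of dimension $\dim G-1$.
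\end{proof}

\section{\label{sec-open}Light cones with interior points}

\begin{theorem}\label{th-engel}
Let $G$ be the four-dimensional Engel group.

\emph{(1)} There is a strictly convex structure of class $C^\infty$ on $G$ with the following property. Every neighbourhood of the identity contains a nonempty open set $O$ such that, for some $\eps>0$ and every $l\in[0,\eps]$, each point of $O$ is the endpoint of an extremal trajectory of length $l$. This trajectory is abnormal and light-like for $l=0$, and normal and time-like for $l>0$. In particular, $O\subset\Lambda(\Cone)$.

\emph{(2)} There is a solid cone $\Cone$ such that $\partial\Cone^\vee\setminus0$ is of class $C^{1,\theta}$ for every $\theta<1$ and $\Lambda(\Cone)$ has interior points.
\end{theorem}

\begin{theorem}\label{th-geod}
There is a five-dimensional nilpotent group $G$ with the following property. For every integer $k\ge2$ there are a strictly convex structure of class $C^k$, a nonempty open set $O\subset G$ and $\eps>0$ such that, for every $l\in[0,\eps]$, each point of $O$ is the endpoint of a locally longest extremal trajectory of length $l$. This trajectory is abnormal and light-like for $l=0$, and normal and time-like for $l>0$.
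\end{theorem}

We first describe the groups and prove three lemmas.

Let $\Pol_d$ be the space of polynomials of degree at most two on $\R^d$. Let $\g_d$ be the space of functions $\langle v,p\rangle+P(q)$ of $z=(q,p)\in\R^d\times\R^d$, where $v\in\R^d$ and $P\in\Pol_d$. With the Poisson bracket $[f,f']=\langle f_p,f'_q\rangle-\langle f_q,f'_p\rangle$ it is a nilpotent Lie algebra of step three. Its group is $G_d=\R^d\times\Pol_d$ with the product
$$
(\xi,W)\cdot(\xi',W')=(\xi+\xi',\,W+W'(\,\cdot+\xi)).
$$
The trajectory of a control $u(t)=\langle v(t),p\rangle+P_t(q)$ satisfies $\dot\xi=v$, $\dot W=P_t(\,\cdot+\xi)$. Hence for any curve $q(t)$ with $\dot q=v$ the endpoint $(\xi,W)$ of the trajectory issuing from the identity is given by
\begin{equation}\label{eq-end}
\xi=q(T)-q(0),\qquad W(q(0)+\cdot\,)=\int_0^TP_t(q(t)+\cdot\,)\,dt.
\end{equation}
We call a Lipschitz curve $z(t)=(q(t),p(t))$ a \emph{phase curve} of the control $u$ if, for almost all $t$, we have $\dot q=v$, $\dot p=-\nabla P_t(q)$, and the function $u(t)$ vanishes at the point $z(t)$. Denote by $\ev_z$ the covector of evaluation at $z$.

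\begin{lemma}\label{lem-phase}
Let $\g\subset\g_d$ be a subalgebra containing the constants, and let $z$ be a phase curve of a control $u$ with values in $\Cone\setminus0\subset\g$. Then $h=\ev_z$ solves~\eqref{eq-conj}, and the endpoint satisfies
\begin{equation}\label{eq-jet}
W(q(0))=-\int\langle p,dq\rangle,\qquad\nabla W(q(0))=p(0)-p(T).
\end{equation}
If all elements of $\Cone$ are nonpositive along $z$, then $u$ is an abnormal extremal control.
\end{lemma}

\begin{proof}
For $f\in\g$ the derivative of $f(z(t))$ is $[u(t),f](z(t))$, which is~\eqref{eq-conj}. Formulas~\eqref{eq-jet} follow from~\eqref{eq-end}, because $P_t(q)=-\langle p,\dot q\rangle$ and $\nabla P_t(q)=-\dot p$ along $z$. The last assumption is~\eqref{eq-max} with $\nu=0$, and $h\ne0$ since $\langle h,1\rangle=1$.
\end{proof}

In this section we use two subalgebras.
\begin{enumerate}
\item[(I)] $d=1$, $(q,p)=(x,y)$, $X=-x^2/2$, $\zeta=(x,y)$.
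\item[(II)] $d=2$, $q=(\tau,x)$, $p=(E,y)$, $X=E-x^2/2$, $\zeta=(\tau,x,y)$.
\end{enumerate}
In both cases $\g$ is spanned by $X$ and the affine functions of $\zeta$. In case (I) it is the Engel algebra $\g_1$. In case (II) it has dimension five, and its group consists of the pairs $(\xi,W)\in G_2$ for which $W+\xi_1x^2/2$ is affine.

Let $a(q)$ be a $C^{1,1}$ function with $\|D^2a\|\le1/2$. Let $\psi(y)$ be an even strictly convex $C^1$ function of superlinear growth with $\psi(0)=0$. Put
$$
\varphi(q)=\tfrac12|q|^2-a(q),\qquad F(\zeta)=\varphi(q)+\psi(y),\qquad H=X+F.
$$
Thus $H=\psi(y)-a(x)$ in case (I), and $H=E+\tau^2/2+\psi(y)-a(\tau,x)$ in case (II). A \emph{motion} is a solution $z:[0,T]\to\R^{2d}$ of $\dot q=H_p$, $\dot p=-H_q$ along which $H=0$. Motions need not be determined by their initial points.

The function $F$ is $C^1$, strictly convex and superlinear, so its Legendre transform $F^*=\varphi^*+\psi^*$ is finite and strictly convex. Put
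$$
u_{w,c}=X+\langle w,\zeta\rangle-c\in\g.
$$
With a motion and a number $b\ge0$ we associate the control
$$
u^b(t)=u_{w(t),c(t)},\qquad w(t)=\nabla F(\zeta(t)),\qquad c(t)=F^*(w(t))+b^2/2.
$$
The functions $u^0(t)$ and $H$ have the same value and the same differential at $z(t)$. So the motion is a phase curve of $u^0$. By the \emph{endpoint of the motion} we mean the endpoint $(\xi,W)\in G$ of the control $u^0$. Note that $W_{xx}=-T$.

\begin{lemma}\label{lem-cone}
Let $F^*$ be of class $C^k$, $2\le k\le\infty$, and let $Q$ be a nonempty bounded set of points $\zeta$. There is a strictly convex structure $(\Cone,\alpha)$ of class $C^k$ with the following properties.
\begin{enumerate}
\item[\emph{(i)}] $\Cone$ is the cone over a compact set of elements $u_{w,c}$, and $\alpha(u_{w,c})^2\le2(c-F^*(w))$ on this set.
\item[\emph{(ii)}] For every motion with $\zeta(t)\in Q$ and every $b\in[0,1]$, the control $u^b$ is extremal and $\alpha(u^b)=b$. It is abnormal for $b=0$ and normal for $b>0$.
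\item[\emph{(iii)}] Suppose that the endpoints of some family of such motions cover an open set $O'$, and let $O$ have compact closure in $O'$. Then there is $\eps>0$ such that, for every $l\in[0,\eps]$, each point of $O$ is reached with length $l$ by a control $u^b$ associated with a motion of the family.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R$ such that $|w|^2+(|F^*(w)|+1)^2\le R$ for all $w\in\nabla F(Q)$. Let $\chi$ be a smooth convex function that vanishes on $(-\infty,R]$ and is positive on $(R,\infty)$. Put
$$
\Psi(w,c)=F^*(w)-c+\chi(|w|^2+c^2),\qquad B=\{u_{w,c}\mid\Psi(w,c)\le0\}.
$$
Let $\Cone$ be the cone over $B$. Put $\alpha=\sqrt{-2\Psi}$ on $B$ and extend $\alpha$ by homogeneity.

The function $\Psi$ is convex, tends to $+\infty$ at infinity and takes negative values. Hence $B$ is a compact convex body, its boundary is a regular level of $\Psi$, the function $\alpha$ is a continuous antinorm with $\alpha^2\in C^k$, and (i) holds. On a segment in $\partial B$ both convex summands $F^*$ and $\chi(|w|^2+c^2)$ would be affine. Then $w$ would be constant and the second summand would vanish, so $c$ would be constant too. Thus $B$ is strictly convex.

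A covector $h\in\partial\Cone^\vee$ vanishes at some $v_0\in B$. Let $v_1$ be an interior point of $B$ and $v_s=(1-s)v_0+sv_1$. Then $\langle h,v_s\rangle=s\langle h,v_1\rangle$, while $\alpha(v_s)\ge\sqrt s\,\alpha(v_1)$ by convexity of $\Psi$. Letting $s\to0$ gives $\alpha^\vee(h)=0$. So $\alpha^\vee$ is an antinorm.

(ii) By the choice of $R$ we have $u^b\in B$ and $\alpha(u^b)=b$. Along a motion $X=-F$. Hence for every $v=u_{w,c}\in B$
$$
v(z(t))=\langle w,\zeta(t)\rangle-F(\zeta(t))-c\le F^*(w)-c\le-\alpha(v)^2/2,
$$
with equalities for $v=u^b(t)$. For $b=0$ Lemma~\ref{lem-phase} applies. For $b>0$ let $\eta\in\g^*$ equal $1$ on $X$ and $0$ on the affine functions of $\zeta$. It annihilates $[\g,\g]$, so $h=\frac1b\ev_z-\frac b2\eta$ solves~\eqref{eq-conj} for the control $u^b$. For $v\in B$ we get
$$
\langle h,v\rangle+\alpha(v)\le-\frac{(\alpha(v)-b)^2}{2b}\le0,
$$
with equalities for $v=u^b$. This is~\eqref{eq-max} with $\nu=1$.

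(iii) Let $(\xi,W)\in O$. The number $T=-W_{xx}$ is bounded on $O$ and bounded away from zero. For all small $b$, uniformly on $O$, the point $(\xi,W+b^2T/2)$ lies in $O'$. It is the endpoint of a motion of duration $T$. By~\eqref{eq-end}, the control $u^b=u^0-b^2/2$ of this motion leads to $(\xi,W)$, and the length is $bT$.
\end{proof}

For the next lemma consider case (I). Assume that $a\ge0$ and that the small positive zeros of $a$ form a decreasing sequence $x_k\to0$. Define $Y(x)\ge0$ by $\psi(Y(x))=a(x)$. Over $[x_{k+1},x_k]$ the level $H=0$ is the loop $y=\pm Y(x)$. Its area and the time needed to go round it are
$$
A_k=2\int_{x_{k+1}}^{x_k}Y(x)\,dx,\qquad T_k=2\int_{x_{k+1}}^{x_k}\frac{dx}{\psi'(Y(x))}.
$$

\begin{lemma}\label{lem-loops}
Assume that $\sum T_k<\infty$ and that $A_{k-1}\le NA_k$ for some $N$ and all $k$. Then for every $\delta>0$ the endpoints of the motions with $T<\delta$ and $|z(t)|<\delta$ cover a nonempty open set.
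\end{lemma}

\begin{proof}
The points $(x_k,0)$ and $(0,0)$ are equilibria. The upper arc of each loop is a motion directed to the right, and the lower arc is a motion directed to the left. The Hamiltonian vector field is continuous, so a continuous concatenation of countably many such arcs and rests, with finite total duration, is a motion.

Fix a large $m$ and a maximum point $x_*$ of $a$ on $[x_{m+1},x_m]$. Take $x',x''$ near $x_*$ and integers $0\le n_k\le N$ for $k>m$. Consider the following motion. It starts at $(x',-Y(x'))$, follows the lower arcs to the origin and rests there. Then it returns along the upper arcs to $(x'',Y(x''))$, making $n_k$ additional turns round the $k$-th loop on the way. Apart from the rest, this takes time at most $\theta_m=(N+1)\sum_{k\ge m}T_k$. So the duration $T$ can be any number in $(\theta_m,2\theta_m)$. For large $m$ the motion satisfies both restrictions of the lemma. We have
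$$
S:=\int y\,dx=\int_0^{x'}Y\,dx+\int_0^{x''}Y\,dx+\sum_{k>m}n_kA_k.
$$
The last sum takes every value $s_m\in[0,A_m)$. Indeed, put $n_k=\lfloor s_{k-1}/A_k\rfloor$ and $s_k=s_{k-1}-n_kA_k$. Then $0\le s_k<A_k\to0$ and $n_k\le N$.

Thus the parameters $(T,x',x'',S)$ run over an open set. By~\eqref{eq-end} and~\eqref{eq-jet} the endpoint has the coordinates
$$
W''=-T,\qquad\xi=x''-x',\qquad W'(0)=Tx'-Y(x')-Y(x''),\qquad W(0)=-S+\dots,
$$
where the dots stand for a $C^1$ function of $T,x',x''$. Since $Y'(x_*)=0$, the Jacobian of this map at $x'=x''=x_*$ is $\pm T\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-engel}}]
In both parts we consider only large $k$. The inverse $\psi^{-1}$ of $\psi|_{[0,\infty)}$ is concave, so
\begin{equation}\label{eq-conc}
\psi^{-1}(cs)\le c\,\psi^{-1}(s)\qquad\text{for }c\ge1,\ s\ge0.
\end{equation}

(1) Put
$$
\psi^*(v)=\int_0^vse^{-1/s^2}\,ds,\qquad a(x)=\kappa e^{-1/x}\sin^2(1/x)\ \text{ for }x>0,\qquad a(x)=0\ \text{ for }x\le0,
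$$
where $\kappa>0$ is so small that $|a''|\le1/2$. The function $\varphi$ is smooth and $1/2\le\varphi''\le3/2$. Hence $F^*=\varphi^*+\psi^*$ is of class $C^\infty$.

Let $y>0$ be small and $v=\psi'(y)$. Then $\psi(y)\le y=ve^{-1/v^2}\le e^{-1/v^2}$. So $1/\psi'(Y)\le\sqrt{\log(1/a)}$. We have $x_k=1/(\pi k)$, and the substitution $x=1/s$ gives
$$
T_k\le2\int_{\pi k}^{\pi(k+1)}\sqrt{s-\log(\kappa\sin^2s)}\ \frac{ds}{s^2}=O(k^{-3/2}),\qquad
A_k=2\int_{\pi k}^{\pi(k+1)}\psi^{-1}(\kappa e^{-s}\sin^2s)\,\frac{ds}{s^2}.
$$
By~\eqref{eq-conc}, $A_{k-1}\le4e^\pi A_k$. Now apply Lemma~\ref{lem-loops} and Lemma~\ref{lem-cone}, with the unit disc as $Q$. The controls are bounded and $\delta$ is arbitrary, so $O$ can be placed in any neighbourhood of the identity.
\medskip

(2) Write $\ell=\log(1/|y|)$ and put $\psi(y)=y^2\ell^6$ for $0<|y|\le e^{-10}$. There $\psi''=2\ell^6-18\ell^5+30\ell^4>0$. Extend $\psi$ to an even function that is smooth with $\psi''>0$ outside zero and quadratic for large $|y|$. Every power of $\psi''$ is locally integrable, so $\psi$ is of class $C^{1,\theta}$ for all $\theta<1$. Put
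$$
a(x)=\tfrac1{16}x^2\sin^2(\log x)\ \text{ for }x>0,\qquad a(x)=0\ \text{ for }x\le0.
$$
Then $a\in C^{1,1}$, $|a''|\le7/16$ and $x_k=e^{-\pi k}$. From $a(e^\pi x)=e^{2\pi}a(x)$ and~\eqref{eq-conc} we get $A_{k-1}\le e^{3\pi}A_k$. For small $y>0$ we have $\psi\ge y^2$, and therefore
$$
\psi'\ge y\ell^6=\sqrt\psi\,\ell^3\ge\sqrt\psi\,\bigl(\tfrac12\log(1/\psi)\bigr)^3.
$$
The substitution $x=e^{-s}$ gives
$$
T_k\le8\int_0^\pi\frac{ds}{\sin s\,(\pi k-\log\sin s)^3}=O(k^{-2}).
$$
So Lemma~\ref{lem-loops} applies.

It remains to define the cone. On the hyperplane $\langle h,1\rangle=1$ in $\g^*$ use the coordinates $h_X,h_x,h_y$, the values of $h$ on $X,x,y$. Take $\chi$ as in the proof of Lemma~\ref{lem-cone}, with $R=1$, and put
$$
K=\{h\mid h_X+F(h_x,h_y)+\chi(h_X^2+h_x^2+h_y^2)\le0\}.
$$
This is a compact convex body in the hyperplane, and its boundary is of class $C^{1,\theta}$ for all $\theta<1$. Let $\Cone$ be the cone whose dual is the cone over $K$. It is solid and salient. It contains every $u_{w,F^*(w)}$, because the value of $h\in K$ on this element is at most $h_X+F(h_x,h_y)\le0$. Finally, $\ev_z\in K$ for all small $z$ with $H(z)=0$. By Lemma~\ref{lem-phase}, the endpoints of the motions from Lemma~\ref{lem-loops} belong to $\Lambda(\Cone)$ if $\delta$ is small.
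\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-geod}}]
We work in case (II) with $\psi(y)=\frac34|y|^{4/3}$, so that $\psi^*(v)=v^4/4$. The system will be a pendulum that reaches its unstable equilibria in finite time. Its potential is perturbed so that the integral $\int y\,dx$ over one revolution depends on the moment of departure.
\medskip

\emph{A function with many critical values.} Let $N=3^{k+1}$. In each gap of length $3^{-j}$ of the middle-thirds Cantor set place a rescaled copy of a fixed smooth bump, with integral $N^{-j}$. The $C^{k-1}$ norm of the sum of the bumps of generation $j$ is $O(3^{-j})$. So the primitive of the sum of all the bumps, vanishing at zero, is a $C^k$ function on $[0,1]$ whose derivatives vanish on the Cantor set. At the point $\sum2\eps_j3^{-j}$, $\eps_j\in\{0,1\}$, its value is
$$
\sum_j\eps_j\Bigl(N^{-j}+\sum_{i>j}2^{i-j-1}N^{-i}\Bigr)=\frac{N-1}{N-2}\sum_j\eps_jN^{-j}.
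$$
Extend it to an even $2$-periodic function and multiply it by a constant. We obtain a function $\mu\in C^k(\R)$ whose critical values include all the numbers $\kappa\sum\eps_jN^{-j}$, where $\kappa>0$ is a small parameter. By expansion in base $N$, every number in $[0,\kappa]$ is a sum of $N-1$ critical values of $\mu$.
\medskip

\emph{The potential.} Put $a_0(x)=\frac18\sin^2x$ and $Y_0=(4a_0/3)^{3/4}$, so that $\psi(Y_0)=a_0$. Let $\beta$ be a smooth function supported in $[1,\pi-1]$ with integral $1$. For $0<x<\pi$ and $s\in\R$ put
$$
Y(x,s)=Y_0(x)+\beta(x)\mu(s),\qquad\Theta(x,s)=s+\int_0^xY(r,s)^{-1/3}\,dr.
$$
For small $\kappa$ we have $Y>0$. The integral is bounded, since $Y_0^{-1/3}$ is a multiple of $|\sin x|^{-1/2}$. Also $\Theta_s>0$ for small $\kappa$, and $\Theta(x,s+2)=\Theta(x,s)+2$. So $(x,s)\mapsto(x,\Theta)$ is a $C^k$ diffeomorphism of the strip $(0,\pi)\times\R$. Define $a$ on this strip by
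\begin{equation}\label{eq-pot}
a(\Theta(x,s),x)=\psi(Y(x,s)).
\end{equation}
Outside the support of $\beta$ we have $a(\tau,x)=a_0(x)$. So $a$ extends to a $C^k$ function on $\R^2$ with period $\pi$ in $x$ and period $2$ in $\tau$. It tends to $a_0$ in $C^2$ as $\kappa\to0$, and $|a_0''|\le1/4$. Fix $\kappa$ for which $\|D^2a\|\le1/2$. Then $\nabla\varphi$ is a $C^{k-1}$ diffeomorphism, so $\varphi^*$ and $F^*$ are of class $C^k$.
\medskip

\emph{The motions.} The Hamiltonian system is
$$
\dot\tau=1,\qquad\dot x=y^{1/3},\qquad\dot E=a_\tau-\tau,\qquad\dot y=a_x.
$$
Let $\mu'(s)=0$. Differentiating~\eqref{eq-pot} in $s$, we see that $a_\tau=0$ on the curve $\tau=\Theta(x,s)$. Differentiating it in $x$ then gives $a_x=Y^{1/3}Y_x$ on this curve. Hence
$$
\tau=\Theta(x,s),\qquad y=Y(x,s),\qquad E=-\tau^2/2
$$
is a motion. It leaves $x=0$ at $\tau=s$, reaches $x=\pi$ after a bounded time, and has $\int y\,dx=\int_0^\pi Y_0\,dx+\mu(s)$. Its shifts in $x$ by multiples of $\pi$ are motions. With $E=-\tau^2/2$, so are the rests $x\in\pi\Z$, $y=0$, and the arcs $y=Y_0(x)$ within distance $1$ of $\pi\Z$.

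Take $\tau_0$ near $0$, $x'$ near $-1/2$, $x''$ near $(N-1)\pi+1/2$, and $T$ near a large fixed number. Start at $(\tau,x)=(\tau_0,x')$ and move along $y=Y_0(x)$ to $x=0$. Then repeat the following $N-1$ times: rest until $\tau$ is a critical point of $\mu$ with a prescribed critical value, and pass to the next multiple of $\pi$. Each of these rests takes time at most $2$. Finally, rest and then move along $y=Y_0(x)$ so as to arrive at $x''$ when $\tau=\tau_0+T$. In this way $S=\int y\,dx$ takes any value in $\int_{x'}^{x''}Y_0\,dx+[0,\kappa]$.

Thus the parameters $(T,\tau_0,x',x'',S)$ run over an open set, and $\zeta(t)$ stays in a bounded set $Q$. By~\eqref{eq-end} and~\eqref{eq-jet} the endpoint has the coordinates
\begin{gather*}
\xi=(T,\,x''-x'),\qquad W_\tau=\tau_0T+T^2/2,\\
W_x(0)=Tx'+Y_0(x')-Y_0(x''),\qquad W(0)=-S+\dots,
\end{gather*}
where the dots stand for a smooth function of $T,\tau_0,x',x''$. The Jacobian is $\pm T(T+Y_0'(x')-Y_0'(x''))$, which is nonzero for large $T$. So the endpoints cover an open set. Lemma~\ref{lem-cone} gives the structure, the set $O$, the number $\eps$ and the extremal controls $u^b$.
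\medskip

\emph{Local optimality.} Fix an instant $t_*$ and a short interval $J$ that is a neighbourhood of $t_*$ in $[0,T]$. Consider an admissible curve with the same ends as the arc of $u^b$ over $J$. Parametrize it so that its control $\tilde u=u_{\tilde w,\tilde c}$ lies in the compact set of Lemma~\ref{lem-cone}(i). Its duration then equals the increment of $\xi_1$, so we may assume that it is defined on $J$.

Let $\tilde v$ be the coefficient of $y$ in $\tilde u$. Let $\tilde x$ be the primitive of $\tilde v$ that coincides with $x$ at the left end of $J$. It coincides with $x$ at the right end as well. By Fenchel's inequality for $\varphi$ and Lemma~\ref{lem-cone}(i), the polynomial part $\tilde P_t$ of $\tilde u(t)$ satisfies
$$
\tilde P_t(\tau,\tilde x)\le-\frac{\tilde x^2}2+\varphi(\tau,\tilde x)+F^*(\tilde w)-\frac{\tilde v^4}4-\tilde c
\le\frac{\tau^2}2-a(\tau,\tilde x)-\frac{\tilde v^4}4-\frac{\alpha(\tilde u)^2}2.
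$$
For $u^b$ and $x$ these are equalities. By~\eqref{eq-end} and left invariance, the integral of the left-hand side over $J$ is the same for both curves. Therefore
\begin{equation}\label{eq-compare}
\frac12\int_J\bigl(\alpha(\tilde u)^2-b^2\bigr)\,dt\le I(x)-I(\tilde x),\qquad I(x)=\int_J\Bigl(\frac{\dot x^4}4+a(\tau,x)\Bigr)dt.
\end{equation}
Put $\delta=\tilde x-x$. Since $\dot x^3=y$ and $\dot y=a_x$, we have $\int_J(\dot x^3\dot\delta+a_x\delta)\,dt=0$. Subtracting this integral, we obtain
$$
I(\tilde x)-I(x)=\int_J\dot\delta^2\Bigl(\bigl(\dot x+\tfrac12\dot\delta\bigr)^2+\tfrac12\dot x^2\Bigr)dt+\int_J\bigl(a(\tau,x+\delta)-a(\tau,x)-a_x(\tau,x)\delta\bigr)\,dt.
$$
If $x(t_*)\in\pi\Z$, then for short $J$ both $x$ and $\tilde x$ stay within $\pi/4$ of $x(t_*)$, because $\tilde v$ is bounded uniformly. There $a=a_0$ is convex, so both integrals are nonnegative. If $x(t_*)\notin\pi\Z$, then $\dot x\ge v_0>0$ near $t_*$, and
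$$
I(\tilde x)-I(x)\ge\frac{v_0^2}2\int_J\dot\delta^2\,dt-\frac14\int_J\delta^2\,dt\ge\Bigl(\frac{v_0^2}2-\frac{|J|^2}4\Bigr)\int_J\dot\delta^2\,dt\ge0
$$
for short $J$. In both cases the choice of $J$ does not depend on the competing curve. Now~\eqref{eq-compare} and the Cauchy--Schwarz inequality give $\int_J\alpha(\tilde u)\,dt\le b|J|$, which is the length of our arc.
\end{proof}

\section{\label{sec-poly}A polyhedral cone}

In Section~\ref{sec-open} infinitely many scales were built into the shape of the cone. Here they are produced by the dynamics.

\begin{theorem}\label{th-poly}
On the nilpotent group $G_4$, which has dimension $19$ and step three, there is a solid polyhedral cone $\Cone$ such that $\Lambda(\Cone)$ has interior points.
\end{theorem}

Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. Put
$$
\sigma=q_1+\dots+q_4,\qquad\Delta=\{q\mid q_k\ge0,\ \sigma\le1\},\qquad\lambda=2^{-1/9}.
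$$
Consider the directed graph formed by the cycles $1\to2\to3\to1$ and $1\to2\to4\to1$. It has five edges, no two of which are opposite. For an edge $i\to j$ put
$$
f_{ij}=\lambda p_j-p_i+c_{ij}q_iq_j+8(q_i+q_j)m_{ij}-Dm_{ij}^2,\qquad m_{ij}=\sigma-q_i-q_j,
$$
where $c_{23}=1$, the other $c_{ij}$ are zero, and $D>0$ is a constant.

\begin{lemma}\label{lem-chatter}
If $D$ is large enough, then for every $\rho\in[0,\lambda^4/3]$ there is a control with a phase curve $(q,p)$ such that
\begin{enumerate}
\item[\emph{(i)}] the values of the control are nonzero nonnegative combinations of the functions $f_{ij}$ and $-q_k$, and its norm and duration are bounded uniformly in $\rho$\emph{;}
\item[\emph{(ii)}] the phase curve starts with $q=e_1$ and ends at $q=p=0$, and along it $q\in\Delta$, $|p_k|\le3\sigma^2$ for all $k$, and $f_{ij}\le0$ for all edges\emph{;}
\item[\emph{(iii)}] the endpoint of the control is $(-e_1,W_\rho)$, where $W_\rho(e_1)=\rho$.
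\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\frac16\lambda^4\sum_{m\ge0}\eps_m2^{-m}$ with $\eps_m\in\{0,1\}$. Let $1=i_0\to i_1\to\dots$ be the infinite path whose $m$-th cycle passes through $3$ if $\eps_m=1$ and through $4$ otherwise. Put $c_n=c_{i_ni_{n+1}}$. Then $c_{3m+1}=\eps_m$ and the other $c_n$ vanish. Put
$$
r_n=\lambda^n,\qquad y_n=\tfrac12\lambda r_n^2\sum_{s\ge n}c_s\lambda^{3(s-n)}.
$$
Then $0\le y_n\le\lambda r_n^2$ and $y_n=\lambda y_{n+1}+\frac12c_n\lambda r_n^2$. The phase curve consists of steps with numbers $n=0,1,\dots$, and each step with $n\ge1$ is preceded by a pause.
\medskip

\emph{The steps.} Let $i=i_n$, $j=i_{n+1}$ and $r=r_n$. For $0\le t\le r$ put
$$
q=(r-t)e_i+\lambda te_j,\qquad p_i=y_n-\tfrac12c_n\lambda t^2,\qquad p_j=y_n/\lambda-c_n\bigl(rt-\tfrac12t^2\bigr).
$$
At $t=r$ we have $p_i=\lambda y_{n+1}$ and $p_j=y_{n+1}$. So $0\le p_i,p_j\le r^2$ throughout. For $k\notin\{i,j\}$ let $p_k$ be affine in $t$. Its initial value is $2r_n^2$ if $k\to i$ is an edge and $-2r_n^2$ otherwise. Its final value is $2r_{n+1}^2$ if $k\to j$ is an edge and $-2r_{n+1}^2$ otherwise.

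Along the step $m_{ij}=0$, $f_{ij}=0$, $\dot p_i=-c_nq_j$ and $\dot p_j=-c_nq_i$. Hence the step is a phase curve of the control
$$
u=f_{ij}-\sum_{k\ne i,j}\kappa_kq_k,\qquad\kappa_k(t)=\dot p_k(t)+8(q_i(t)+q_j(t))\ge-4r+8\lambda r>0.
$$

Let $k\to l$ be another edge. We check that $f_{kl}\le0$ along the step. Put $s=t/r$. The function $r^{-2}(f_{kl}+Dm_{kl}^2)$ is Lipschitz in $s$, with a constant $L$ independent of $D$, $n$ and the path. There are three cases.
\begin{itemize}
\item The two edges have no common vertex. Then $m_{kl}\ge\lambda r$ and $r^{-2}f_{kl}\le4-D\lambda^2$.
\item The common vertex is $i$. Then $m_{kl}=\lambda rs$. At $s=0$ we have $f_{kl}=\lambda p_i-2r^2$ if $l=i$, and $f_{kl}=-2\lambda r^2-p_i$ if $k=i$. Both values are at most $-r^2/2$. Hence $r^{-2}f_{kl}\le-\frac12+Ls-D\lambda^2s^2$.
\item The common vertex is $j$. Then $m_{kl}=r(1-s)$. At $s=1$ we have $f_{kl}=\lambda y_{n+1}-2\lambda^2r^2$ if $l=j$, and $f_{kl}=-2\lambda^3r^2-y_{n+1}$ if $k=j$. Both values are at most $-r^2/2$. Hence $r^{-2}f_{kl}\le-\frac12+L(1-s)-D(1-s)^2$.
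\end{itemize}
All three bounds are nonpositive if $D\lambda^2\ge\max(4,L^2/2)$.
\medskip

\emph{The pauses.} Now let $i=i_{n-1}$, $j=i_n$ and $l=i_{n+1}$. These vertices are distinct. The end of step $n-1$ and the beginning of step $n$ both have $q=r_ne_j$, and they differ only in $p_i$ and $p_l$. During a time $r_n$, increase $p_i$ linearly from $\lambda y_n$ to $2r_n^2$, and increase $p_l$ linearly from $-2r_n^2$ to $y_n/\lambda$. This is a phase curve of a positive combination of $-q_i$ and $-q_l$. During the pause $p_j=y_n$, we have $p_k\ge\lambda y_n$ for every edge $k\to j$, and $p_k\le y_n/\lambda$ for every edge $j\to k$. So the functions $f$ of these edges are nonpositive. For the edges not containing $j$ they are at most $(4-D)r_n^2\le0$.
\medskip

The total time is at most $2\sum r_n$, and $(q,p)\to0$. During step $n$ and the preceding pause we have $|p_k|\le2r_n^2\le3\sigma^2$. This proves (i) and (ii). Finally, by~\eqref{eq-end},
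$$
W_\rho(e_1)=\sum_nc_n\int_0^{r_n}\lambda t(r_n-t)\,dt=\frac\lambda6\sum_m\eps_m\lambda^{9m+3}=\rho.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\emph{\ref{th-poly}}]
Lemma~\ref{lem-chatter} provides one free coordinate of the endpoint. We obtain the others from an initial and a final arc.

Let $\Pol^0=\{P\in\Pol_4\mid P(e_1)=0\}$, with any norm. Fix $\kappa\in(\lambda,1)$ and put $P_0=q_1+\kappa(q_2+q_3+q_4)-1\in\Pol^0$. This function is negative at all vertices of $\Delta$ except $e_1$, so $P_0\le-c|q-e_1|$ on $\Delta$ for some $c>0$. Also $\lambda\partial_jP_0<\partial_iP_0$ for all $i,j$. Hence there is a convex polytope $\Pi\subset\Pol^0$, with $P_0$ in its interior, such that every $P\in\Pi$ satisfies
\begin{equation}\label{eq-Pi}
P<0\ \text{ on }\Delta\setminus\{e_1\},\qquad\lambda\,\partial_jP(e_1)<\partial_iP(e_1)\ \text{ for all }i,j.
\end{equation}
By Lemma~\ref{lem-chatter}(i), the polynomials $W_\rho-\rho\in\Pol^0$ have norms bounded by some $R$. The interior of the cone over $\Pi$ contains a closed ball $B$ of radius $R+1$; let $P_*$ be its centre. Choose $M$ such that
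$$
(1-\lambda)M>18,\qquad M\ge3+\max_{P\in B}|\nabla P(e_1)|.
$$
Let $\Cone$ be generated by the five functions $f_{ij}$, the functions $-q_k$ and $p_k-M\sigma^2$ for $k=1,\dots,4$, and the vertices of $\Pi$.

The span of the generators contains $\Pol^0$ and $q_1$, hence $\Pol_4$, and hence all the $p_k$. So $\Cone$ is solid. If $q\in\Delta$ and $p_1=\dots=p_4=M'\sigma^2$, then
\begin{equation}\label{eq-diag}
f_{ij}\le\bigl(9-(1-\lambda)M'\bigr)\sigma^2.
\end{equation}
For $M'=M/2$ and $q$ in the interior of $\Delta$, all the generators are negative at this point. So $\Cone$ is salient.

Take $P\in B$, $\rho\in[0,\lambda^4/3]$ and an interior point $x$ of $\Delta$. Let $(e_1,p^0)$ be the initial point of the phase curve of Lemma~\ref{lem-chatter}. Concatenate the following three phase curves.
\begin{enumerate}
\item The curve $q=e_1$, $p=p^0+(1-t)\nabla P(e_1)$, $0\le t\le1$, with the constant control $P$. On it $f_{ij}\le f_{ij}(e_1,p^0)\le0$ by~\eqref{eq-Pi}, and $p_k\le M=M\sigma^2$.
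\item The curve of Lemma~\ref{lem-chatter}.
\item The curve $q=tx$, $p_1=\dots=p_4=M\sigma(q)^2$, $0\le t\le1$, with the constant control $\sum x_k(p_k-M\sigma^2)$. On it $f_{ij}\le0$ by~\eqref{eq-diag}.
\end{enumerate}
On all three curves $q\in\Delta$. So every generator of $\Cone$ is nonpositive along the concatenation, and Lemma~\ref{lem-phase} shows that the trajectory is abnormal. Let $(x,U_x)$ be the endpoint of the third control; the polynomial $U_x$ depends continuously on $x$. The endpoint of the whole trajectory is
$$
(0,P)\cdot(-e_1,W_\rho)\cdot(x,U_x)=\bigl(x-e_1,\ P+W_\rho+U_x(\,\cdot-e_1)\bigr).
$$
For any $P'\in\Pol^0$ with $\|P'-P_*\|<1$ we may take $P=P'-(W_\rho-\rho)\in B$. Then $P+W_\rho=P'+\rho$. For $0<\rho<\lambda^4/3$ these polynomials form an open subset of $\Pol_4$ that does not depend on $x$. So the endpoints cover an open subset of $G_4$.
\end{proof}

\section{\label{sec-cor}Corollaries and examples}

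The first corollary follows at once from Theorem~\ref{th-null} and~\cite[Th.~1]{P}.

\begin{corollary}
Assume that one of the conditions \emph{(a)--(c)} of Theorem~\emph{\ref{th-null}} holds and that $\alpha^\vee$ is an antinorm. Then for almost every $g_1\in G$ all extremal trajectories ending at $g_1$ are normal and keep their causal type.
\end{corollary}

\begin{corollary}
\emph{(1)} There is a Lie group of dimension $n$ with a solid cone whose light cone has interior points if and only if $n\ge4$.

\emph{(2)} There is a nilpotent group of step $s$ with a solid polyhedral cone whose light cone has interior points if and only if $s\ge3$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{th-null}. For sufficiency take $G$ and $\Cone$ from Theorem~\ref{th-engel} or Theorem~\ref{th-poly}. Let $G'$ be $\R^{n-4}$ or a nilpotent group of step $s$, respectively, with a solid polyhedral cone $\Cone'$. If $u$ is an abnormal control for $\Cone$ with covector $h$, and $u'$ is any control with values in $\Cone'$, then $(u,u')$ is an abnormal control for $\Cone\times\Cone'$ with covector $(h,0)$. So $\Lambda(\Cone\times\Cone')$ contains the product of $\Lambda(\Cone)$ and the attainable set of $\Cone'$. Both factors have interior points.
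\end{proof}

The following example shows that the word ``polyhedral'' cannot be removed from Theorem~\ref{th-null}(b).

\begin{example}
The affine functions of $q=(\tau,x)$ and $p=(E,y)$ form the five-dimensional Heisenberg subalgebra of $\g_2$. We construct a solid cone in it whose light cone has interior points.

Write $z=(x,y)$. Let $H_0(z)=F(z)-x^2/2$ be the Hamiltonian from the proof of Theorem~\ref{th-engel}(1), and let $R_t$ be the rotation generated by $\dot x=y$, $\dot y=-x$. Put
$$
\Phi=E+N\tau^2+|z|^2+H_0(R_{-2\tau}z).
$$
On the unit disc $F$ is a supremum of affine functions with bounded gradients. Replace $F$ in $\Phi$ by one of them. The Hessian in $z$ of the resulting function is at least the identity. For $|\tau|,|z|\le1$ its other second derivatives are uniformly bounded, apart from the term $2N$. So for large $N$ all these functions are convex on this domain, and so is their supremum $\Phi$. Let $\Cone$ consist of the affine functions that are nonpositive on the compact convex body
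$$
K=\{\Phi\le0,\ |\tau|\le1,\ |z|\le1,\ E\ge-N-1\}.
$$
This cone is solid and salient.

Let $\zeta(t)$ be the motion of $H_0$ with parameters $(T,x',x'',S)$ from the proof of Lemma~\ref{lem-loops}, for $\delta=1/2$. For $|\tau_0|<1/2$ the curve
$$
\tau=\tau_0+t,\qquad z=R_{2\tau}\zeta(t),\qquad E=-N\tau^2-|z|^2
$$
lies in $K\cap\{\Phi=0\}$ and solves the Hamiltonian system of $\Phi$. It is a phase curve of the control given by the first-order Taylor polynomial of $\Phi$ at the current point, and this polynomial belongs to $\Cone\setminus0$. By Lemma~\ref{lem-phase} the control is abnormal.

The form $\frac12(y\,dx-x\,dy)$ along $z$ equals the same form along $\zeta$ plus $|z|^2d\tau$. Hence $\int(E\,d\tau+y\,dx)$ differs from $S$ by a $C^1$ function of $T,\tau_0,x',x''$. By~\eqref{eq-end} and~\eqref{eq-jet}, the other four coordinates of the endpoint are, up to sign, $T$ and the increments
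$$
\Delta E=-N(2\tau_0T+T^2)-|\zeta(T)|^2+|\zeta(0)|^2,\qquad\Delta z=R_{2\tau_0}\bigl(R_{2T}\zeta(T)-\zeta(0)\bigr).
$$
At $\tau_0=0$, $x'=x''=x_*$ the Jacobian of $(\Delta E,\Delta z)$ with respect to $(\tau_0,x',x'')$ is $\pm2NT\sin2T$ plus a term independent of $N$. For fixed $T$ and large $N$ it is nonzero. So $\Lambda(\Cone)$ has interior points.
\end{example}

\begin{remark}
For $l=0$ the word ``locally'' cannot be removed from Theorem~\ref{th-geod}. Let $\Cone$ be solid, let $v$ be an interior point of $\Cone$, and let $g_1$ be an interior point of the attainable set. Then $g_1\exp(-tv)$ is attainable for small $t>0$. So $g_1$ is reached by a curve of positive length, and no light-like curve ending at $g_1$ is longest.
\end{remark}

\begin{remark}
A solid quadratic cone satisfies condition (c) of Theorem~\ref{th-null}. Our results do not decide whether $\Lambda(\Cone)$ is a null set for a quadratic cone of positive codimension in a Lie algebra of dimension at least four. We also do not claim that the dimensions $5$ and $19$ in Theorems~\ref{th-geod} and~\ref{th-poly} are minimal.
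\end{remark}

\end{document}
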